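# Multi-agent assignment with optimal communication via state augmented reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a team running pre-trained state augmented policies must communicate in order to meet the requirements of an assignment problem almost surely. Existing protocols send on the order of $T$ bits per link in $T$ steps. Under the hypotheses of Agorio et al. (2024), we show that any budget tending to infinity suffices, and that no finite budget does. Without their ergodicity assumption, the optimal cost for $M$ zones and margin $\delta$ is $\Theta(M\delta^{-2}\ln T\ln\ln T)$ bits per link. It becomes $\Theta(\ln T)$ transmissions if timing may carry information.

**Keywords:** Constrained reinforcement learning, multi-agent assignment, communication complexity.

## 1. Introduction

Some constrained reinforcement learning problems cannot be solved by any fixed weighting of the rewards. State augmentation handles them by giving the Lagrange multipliers to the policy as an input and updating them during execution (Calvo-Fullana et al., 2023).

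Agorio et al. (2024) apply this idea to a team that must occupy each of several zones for a prescribed fraction of time. Their Theorem 1 gives almost sure feasibility when the agents gossip at every step. Agorio et al. (2025) allow random links, at the price of a Lipschitz assumption and a residual violation, and also gossip at every step. Amaya-Corredor et al. (2026) bound the violation for additive rewards by running consensus at every dual update.

We ask how much of this communication is needed. Under the hypotheses of the 2024 theorem, we reduce it from linear to arbitrarily slow growth, and prove that it cannot stop. We also remove the assumption that the values of the policies converge. For that setting we prove upper and lower bounds on the number of bits that match in the horizon, the number of zones and the margin. Both protocols are exactly feasible over random links and need no continuity of the policies.

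Several tools are borrowed. The dual analysis follows Blackwell (1956). Sparse random sampling comes from label efficient prediction, where Cesa-Bianchi et al. (2005) obtain consistency from a number of queries growing faster than $\ln T\ln\ln T$. We remove shared randomness by adapting Newman (1991). Our lower bound must cover arbitrary interactive messages rather than samples. It builds on the data processing inequalities of Liu et al. (2017) and Hadar et al. (2019), and on the direct sum conditioning of Barak et al. (2013). Related one-shot testing problems are studied by Dagan and Shamir (2018) and Sahasranand and Tyagi (2020).

## 2. Problem formulation

There are $N$ agents with a common clock. Their joint state $S_t=(S_{t1},\dots,S_{tN})$ follows a Markov decision process (MDP) on standard Borel spaces. For zones $\mathcal S_1,\dots,\mathcal S_M$, define
$$r_m(S_t)=\max_n\mathbb 1[S_{tn}\in\mathcal S_m],\qquad \bar r(T)=\frac1T\sum_{t=1}^Tr(S_t).$$
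Given $c\in[0,1]^M$, an execution is *feasible* if $\liminf_T\bar r_m(T)\ge c_m$ almost surely for all $m$.

Agent $n$ has a trained policy $\pi_{\theta_n}(\cdot\mid S_{tn},\lambda)$. A *protocol* tells it which input $\lambda$ to use and what to send to its neighbors, based on its own history, the messages received and random coins. It may depend on all problem data except the transition kernel. Our protocols use at most private coins, while our lower bounds allow shared ones.

We consider two ways of counting communication.

- In a *scheduled* protocol, silence is not a free symbol. Over a permanent link, whether a bit is due, and from which end, is determined by the clock, the shared coins and the earlier bits on that link. We let $B(T)$ be the largest number of bits carried by a link up to time $T$.
- In an *event-triggered* protocol, an agent may send a message of any finite length at any step, or stay silent. We let $R(T)$ be the largest number of steps up to $T$ at which a link is used.

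Throughout, $\|\cdot\|$ is the Euclidean norm and $\Delta$ is the probability simplex in $\mathbb R^M$. In the proofs, asymptotic notation treats the problem data as fixed.

## 3. State augmented policies

We need only the following outcome of offline training. Write $\mathbb E_{s,\lambda}$ for expectation when $S_0=s$ and all agents use the input $\lambda$.

**Assumption 1 (Margin).** There are $T_0\ge1$ and $\delta\ge0$ such that $\lambda^\top(\mathbb E_{s,\lambda}[\bar r(T_0)]-c)\ge\delta$ for every $\lambda\in\Delta$ and every reachable $s$.

In particular, $c_m+\delta\le1$ for all $m$.

**Remark.** The hypotheses of Agorio et al. (2024, Theorem 1) imply Assumption 1 with $\delta>0$. We read their error bounds as their proof uses them: for the trained policy, uniformly in $\lambda$ and the initial state. Their specifications give an optimal Lagrangian value of at least $\delta_c\|\lambda\|$, where $\delta_c=(1-c_{\max})/\sqrt M$. Representation and truncation lose at most $(\beta+\epsilon_{T_0})\|\lambda\|$, and they assume $\beta+\epsilon_{T_0}<\delta_c$. Since $\|\lambda\|\ge M^{-1/2}$ on $\Delta$, any $\delta<(\delta_c-\beta-\epsilon_{T_0})/\sqrt M$ works. The one-step shift in our time index is absorbed by concatenating rollouts.

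## 4. Distributed online execution

A link may be available only at some steps, depending on past states and on independent noise. When available, it can carry at least one bit.

**Assumption 2 (Connectivity).** The agents have a rooted spanning tree such that, almost surely, each of its links is available at some step of $[t,t+\sqrt t]$ for all large $t$.

Any spanning tree of a fixed connected graph qualifies. By Borel–Cantelli, this remains true with the Bernoulli links of Agorio et al. (2025).

An *exchange* is either a broadcast from the root, or a bitwise maximum computed up the tree and then broadcast. Exchanges have predetermined lengths and launch times, and are served in order of launch.

**Lemma 1.** If the exchanges launched by time $T$ contain $b\ge1$ bits in total, then almost surely some exchange is unfinished during only $O(b\sqrt T)$ of the first $T$ steps.

For $\delta>0$, set $t_1=0$ and
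$$\alpha=\frac{\delta^2}{144M},\quad L_k=1+\lfloor\alpha t_k\rfloor,\quad t_{k+1}=t_k+L_k,\quad q_k=\Big\lceil\frac{\ln(k+1)}{4M}\Big\rceil .$$
*Epoch* $k$ consists of the rewards at times $t_k+1,\dots,t_{k+1}$ and the actions that produce them. *Stage* $i\ge0$ consists of the epochs $2^i\le k<2^{i+1}$. A *plan* for a stage specifies, for each of its epochs $k$ and each zone, $q_k$ reward times in that epoch. Repetitions are allowed. A list $\mathcal P_i$ of plans is fixed offline for each stage.

**Algorithm 1 (Sampled dual update).** Start from $\lambda^1=0$.

1. At the start of stage $i$, the root draws a uniform element of $\mathcal P_i$ and broadcasts its index.
2. At time $t_{k+1}$, an exchange computes $r_m(S_\tau)$ for each $m$ at its $q_k$ planned times $\tau$. Let $\hat u^k_m$ be the mean of these bits.
3. On receiving the result, each agent sets
$$\lambda^{k+1}=\big[\lambda^k+L_k(c+\delta\mathbf 1-\hat u^k)\big]_+ .\tag{1}$$
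4. Each agent always runs its policy with its latest multiplier, rescaled to lie in $\Delta$. A zero multiplier is replaced by the uniform vector.

Let $u^k$ be the true average reward in epoch $k$. Let $e^k=\lambda^k/\|\lambda^k\|$, with $e^k=0$ if $\lambda^k=0$. The sampling errors are
$$\xi_{km}=u^k_m-\hat u^k_m\quad(1\le m\le M),\qquad \xi_{k0}=(e^k)^\top(u^k-\hat u^k).$$
Stage $i$ samples $D_i=M\sum_{2^i\le k<2^{i+1}}q_k$ bits. The next result shows that announcing its plan costs about as much.

**Proposition 1.** There are lists $\mathcal P_i$, indexed by $(1+o(1))D_i$ bits, with the following property. Almost surely, for all large $i$, all $0\le m\le M$ and all $2^i\le k<K\le2^{i+1}$,
$$\Big|\sum_{l=k}^{K-1}L_l\xi_{lm}\Big|\le\Big(2\ln K\sum_{l=k}^{K-1}L_l^2/q_l\Big)^{1/2}.\tag{2}$$

The lists come from a probabilistic argument and do not depend on the MDP. With shared coins they are unnecessary, since the agents can draw all sample times uniformly.

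**Theorem 1.** Let Assumptions 1 and 2 hold with $\delta>0$. Algorithm 1 satisfies $\liminf_T\bar r_m(T)\ge c_m+\delta/4$ almost surely for all $m$. For all large $T$,
$$B(T)\le145\,M\delta^{-2}\ln T\ln\ln T .$$
Over permanent links, an event-triggered version has the same coverage guarantee with $R(T)=O(\ln T)$, each transmission being a single pulse.

Theorem 1 does not require long-run values to exist. Much less communication is needed if we add the estimation consistency assumption of Agorio et al. (2024).

**Assumption 3 (Ergodicity).** There are vectors $V(\lambda)$ such that $\zeta(T):=\sup_{s,\lambda\in\Delta}\|\mathbb E_{s,\lambda}[\bar r(T)]-V(\lambda)\|_\infty\to0$.

**Theorem 2.** Let Assumptions 1–3 hold with $\delta\ge0$, and let $f\ge0$ be nondecreasing and unbounded. There is a protocol with $B(T)\le f(T)$ for all $T$ and $\liminf_T\bar r_m(T)\ge c_m+\delta$ almost surely for all $m$. It uses no coins and does not know $\delta$, $T_0$ or $\zeta$.

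Both theorems are optimal in the worst case. In the next statement, a *family* is a set of instances that differ only in their transition kernels. The families have $M>N$ disjoint zones and a fixed path as their graph.

**Theorem 3.** (a) There is an absolute constant $\gamma_0>0$ such that, for every $M$ divisible by $8$ and every $\delta\in(0,1/144]$, some family with margin $\delta$ has the following property. A protocol that is feasible on every member satisfies, on some member, almost surely
$$\liminf_T\frac{B(T)}{\ln T\ln\ln T}\ge\gamma_0\frac M{\delta^2}\quad\text{if it is scheduled,}$$
$$\liminf_T\frac{R(T)}{\ln T}\ge\frac1{14}\quad\text{if it is event-triggered.}$$

(b) There is a finite family of finite MDPs that satisfy all hypotheses of Agorio et al. (2024, Theorem 1), such that any protocol feasible on every member almost surely transmits infinitely often on one of them.

## 5. Convergence analysis

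The definition of the epochs gives $t_{k+1}\ge(1+\alpha)t_k$. Since $\sum_{l<K}L_lt_l\le t_K^2/2$, it also gives
$$\sum_{l<K}L_l^2\le t_K+\alpha t_K^2/2.\tag{3}$$
We first bound the accumulated sampling error.

**Lemma 2.** Almost surely, for all large $K$, all $k<K$ and all $0\le m\le M$, we have $\big|\sum_{l=k}^{K-1}L_l\xi_{lm}\big|\le\delta t_K/4$.

*Proof.* The terms with $l\le K/2$ contribute at most $\sqrt M\,t_{\lfloor K/2\rfloor+1}=o(t_K)$. The others lie in at most two stages and have $q_l\ge\ln(K/2)/(4M)$. By (2), (3) and Cauchy–Schwarz, they contribute at most $(\sqrt{8M\alpha}+o(1))t_K$. Finally, $\sqrt{8M\alpha}=\sqrt8\,\delta/12<\delta/4$. ∎

The multipliers need not stay bounded. It suffices that their growth is small compared with the margin.

**Lemma 3.** Almost surely, $\limsup_K\|\lambda^K\|/t_K\le7\delta/16$.

*Proof.* Divide time into rollouts of length $T_0$. Call a rollout *good* if it lies within one epoch $l$ and no exchange is unfinished at its start. This is determined at its start, and all agents then use $\lambda^l$ throughout it. Only $O(K\ln K)$ bits are launched by time $t_K$. By Lemma 1, all but $o(t_K)$ of the first $t_K$ steps therefore lie in good rollouts.

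By Assumption 1, the sum of $(e^l)^\top(c+\delta\mathbf 1-r(S_t))$ over a good rollout has nonpositive conditional mean. These sums are bounded, so their centered partial sums up to time $t_K$ are uniformly $o(t_K)$ by the martingale strong law. Hence
$$\max_{k<K}\sum_{l=k}^{K-1}L_l(e^l)^\top(c+\delta\mathbf 1-u^l)\le o(t_K).\tag{4}$$

Put $z^l=c+\delta\mathbf 1-\hat u^l$, so that $\|z^l\|^2\le M$. If $\lambda^l\ne0$, then (1) and $\sqrt{x^2+y}\le x+y/(2x)$ give
$$\|\lambda^{l+1}\|\le\|\lambda^l\|+L_l(e^l)^\top z^l+\frac{ML_l^2}{2\|\lambda^l\|}.$$
Let $\gamma=\sqrt{M\alpha}=\delta/12$, and let $k\le K$ be the last index with $\|\lambda^k\|\le\gamma t_K$. If $k=K$, the desired bound holds at $K$. Otherwise, summing over $k<l<K$ yields
$$\|\lambda^K\|\le\gamma t_K+\sqrt ML_k+\sum_{l=k+1}^{K-1}L_l(e^l)^\top z^l+\frac{M}{2\gamma t_K}\sum_{l<K}L_l^2 .$$
Divide by $t_K$. Up to $o(1)$, the second term is at most $\sqrt M\alpha\le\gamma$. The third is at most $\delta/4$ by (4) and Lemma 2, and the fourth is at most $\gamma/4$ by (3). The total is $9\gamma/4+\delta/4=7\delta/16$. ∎

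**Proof of Theorem 1.** Dropping the projection in (1) gives
$$\lambda^K_m\ge t_K\big(c_m+\delta-\bar r_m(t_K)\big)+\sum_{l<K}L_l\xi_{lm}.$$
Lemmas 2 and 3 imply $\liminf_K\bar r_m(t_K)\ge c_m+5\delta/16$. Within an epoch, the average falls by at most $\alpha+o(1)$. Since $\alpha<\delta/16$, the coverage guarantee follows.

Suppose that $K$ epochs have started by time $T$. Their samples cost $2M\sum_{k\le K}q_k=(\frac12+o(1))K\ln K$ bits per link. The announced plans cover fewer than $2K$ epochs, so their indices cost at most $(\frac12+o(1))K\ln K$ bits. The bound on $B(T)$ follows from
$$K\le2+\frac{\ln T}{\ln(1+\alpha)}\le2+144.5\,M\delta^{-2}\ln T .$$

For the event-triggered version, cut each message of stage $i$ into strings of $i+1$ bits. Encode each string by the position of one pulse in a prearranged window of $2^{i+1}$ steps. The first $K$ epochs then need $O(K)$ pulses and $O(K^2)=o(t_K)$ steps of communication. This bound replaces Lemma 1 in the proof of Lemma 3. ∎

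**Proof of Theorem 2.** Let $\Delta_i=\{\lambda\in\Delta:i\lambda\in\mathbb Z^M\}$, so that $|\Delta_i|\le(i+1)^M$. Phase $i\ge1$ starts at a time $s_i$ chosen below and has three parts.

1. The team runs each $\lambda\in\Delta_i$ for $i^3$ segments of $i$ steps.
2. One exchange reveals all rewards from these steps, giving empirical means $\hat V_i(\lambda)$. With a common tie rule, each agent selects $\mu^1,\dots,\mu^i\in\Delta_i$ maximizing $\min_m\big(\frac1i\sum_l\hat V_{i,m}(\mu^l)-c_m\big)$.
3. Until time $s_{i+1}$, the team cycles through these inputs on a timetable fixed by the clock, holding each for $i$ steps.

Agents use a default input before $s_1$ and while waiting for a result. Let $C_i$ be the number of exploration steps plus the number of transmitted bits in phases $1,\dots,i$. It does not depend on the starting times, so we can arrange that
$$f(s_i)\ge C_i,\qquad s_i\ge C_i^4,\qquad s_{i+1}>s_i+C_i .$$
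In particular, $B(T)\le f(T)$.

By Azuma's inequality over segments, $\max_{\lambda\in\Delta_i}\|\hat V_i(\lambda)-V(\lambda)\|_\infty\le\zeta(i)+1/i$ except with probability $2M(i+1)^Me^{-i/2}$. Almost surely, this bound holds for all large $i$.

Concatenating rollouts in Assumption 1 gives $\lambda^\top(V(\lambda)-c)\ge\delta$. Every $p\in\Delta$ is within $\ell_1$ distance $M/i$ of some $\lambda\in\Delta_i$, and then $p^\top(V(\lambda)-c)\ge\delta-M/i$. By the minimax theorem, some distribution on $\Delta_i$ has $\mathbb EV(\lambda)\ge c+(\delta-M/i)\mathbf 1$. The mean of $V$ over $i$ independent draws is at expected distance at most $\sqrt{M/i}$ from $\mathbb EV(\lambda)$, so some list comes this close. The selected list therefore satisfies
$$\frac1i\sum_lV(\mu^l)\ge c+(\delta-o(1))\mathbf 1\quad\text{as }i\to\infty.\tag{5}$$

For $s_i\le T<s_{i+1}$ we have $C_i\le T^{1/4}$. By Lemma 1, exploration, waiting and incomplete cycles occupy $o(T)$ steps. On each remaining segment of a phase $j$, the conditional mean reward per step is within $\zeta(j)$ of the value of its input. A segment starting at time $t$ has length at most $t^{1/4}$, so the sum of $(\text{length}/t)^2$ over segments is finite. Martingale convergence and Kronecker's lemma show that the centered segment rewards sum to $o(T)$. The claim now follows from (5). ∎

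## 6. Communication lower bounds

In our instances, two agents sometimes waste effort by entering the same zone. How often this happens depends on a correlation that neither can observe alone.

Let $N=3M/4$. Cut the path at one link, the *bridge*, into sides with $N_A$ and $N_B$ agents, where $N_B\le N_A\le M/2$. Given $3/4\le v_1<v_0<1$, put $\varepsilon=v_0-v_1$ and define $0\le\rho_1<\rho_0<1$ by
$$\rho_0^2=4v_0-3,\qquad\rho_0\rho_1=4v_1-3.$$
An instance is indexed by a sequence $\sigma(t)\in\{0,\dots,M\}$. For each time $t$ and zone $m$, independently draw a pair $(X_{tm},Y_{tm})$ of uniform signs. Its correlation is $\rho_1$ if $\sigma(t)=m$, and $\rho_0$ otherwise.

An action is a pair of zones $z<z'$. An agent that takes it at time $t-1$ moves as follows.

- On side $A$, it moves to $z$ if $X_{tz}X_{tz'}=1$, and to $z'$ otherwise.
- On side $B$, it moves to $z$ if $Y_{tz}Y_{tz'}=-1$, and to $z'$ otherwise.

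Its local state records the time, its zone and its side's signs. Under the trained policy, the $i$th agent of either side selects the zones ranked $2i-1$ and $2i$ in decreasing order of $\lambda$, with ties broken by index.

A zone selected by one agent is covered with probability $1/2$. For a zone selected by exactly two agents there are three cases.

- If their pairs differ, the probability is $3/4$.
- If their pairs agree and they are on the same side, it is $1/2$.
- If their pairs agree and they are on opposite sides, it is $v_1$ when the pair contains $\sigma(t)$, and $v_0$ otherwise.

Let $x_{tm}$ count the agents that select $m$ at time $t-1$, and define
$$\ell(x)=\tfrac12+(v_1-\tfrac12)(x-1),\qquad W_m(T)=\frac1T\sum_{t=1}^T\ell(x_{tm}).$$
We have $\ell(0)\ge0$, $\ell(1)=1/2$, $\ell(2)=v_1$ and $\ell(x)\ge1$ for $x\ge3$. Whatever inputs the agents use, the conditional probability of covering $m$ is thus at most $\ell(x_{tm})+\varepsilon\mathbb 1[\sigma(t)\ne m]$. By the martingale strong law,
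$$\bar r_m(T)\le W_m(T)+\frac\varepsilon T\,\#\{t\le T:\sigma(t)\ne m\}+o(1)\quad\text{a.s.}\tag{6}$$
Since $\sum_mx_{tm}=3M/2$, we also have
$$\frac1M\sum_mW_m(T)=\bar w:=\frac14+\frac{v_1}2.\tag{7}$$
We will take $c_m\ge\bar w+\varepsilon/8$, which forces the team to locate the zone $\sigma(t)$. The next lemma limits its ability to do so. Put
$$\rho=\frac{\rho_0-\rho_1}{1-\rho_1},\qquad\kappa=\frac{\rho^2}{1-\rho^2}\le\Big(\frac{\rho_0-\rho_1}{1-\rho_0}\Big)^2.$$

**Lemma 4.** Two parties hold the signs $X$ and $Y$ of a finite time interval, and exchange at most $b$ bits using shared coins. Let $P_m$ be the law when $\sigma\equiv m$ on the interval. For events $G_1,\dots,G_M$ determined by the transcript and the coins, put $p_0=\frac1M\sum_mP_0(G_m)$ and $p_1=\frac1M\sum_mP_m(G_m)$. Then
$$p_0\ln(1/p_1)\le2\kappa b/M+\ln2 .$$

To apply it, fix the history before the interval and let each party simulate one side of the bridge. Three observations are needed.

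- For a scheduled protocol, $b$ bits decide whether the bridge carries at most $b$ bits in the interval. The parties simply stop if a further bit is due.
- For an event-triggered protocol, two bits decide whether the bridge stays silent. Each party announces whether its side would stay silent if the other did.
- Each $W_m(T)$ is a sum of two terms, one known to each side. After a completed simulation, rounding gives both parties numbers $\hat W_m\in[W_m(T),W_m(T)+\varepsilon/24]$.

The last two steps together cost at most $b_*$ bits, where $b_*$ does not depend on the interval.

**Proof of Theorem 3(a).** Take $N_A=M/2$, $N_B=M/4$, $c_m=2/3$ and
$$\varepsilon=8\delta,\qquad v_0=\frac56+\frac{3\varepsilon}4,\qquad v_1=\frac56-\frac\varepsilon4 .$$
Then $c_m=\bar w+\varepsilon/8$. Also $1/3\le\rho_0^2\le1/2$ and $\rho_0-\rho_1=4\varepsilon/\rho_0$, so $\kappa\le(200\delta)^2$.

Under a common $\lambda$, the lower ranked half of the zones have coverage probability $1/2$. The upper half have $v_0$, except for at most two that have $v_1$. For every $l$, the average over the top $l$ zones is therefore at least
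$$\min\Big\{v_1,\ \frac{v_0}2+\frac14-\frac{2\varepsilon}M\Big\}\ge\frac23+\delta .$$
Each $\lambda\in\Delta$ is a mixture of the uniform vectors on its top $l$ zones. Hence Assumption 1 holds with $T_0=1$ for every $\sigma$.

Now draw $\sigma$ at random. Set $\sigma(1)=0$, and let $\sigma$ equal $\sigma_j$ on the block $(32^{j-1},32^j]$. The $\sigma_j$ are independent, equal to $0$ with probability $1/2$, and otherwise uniform on $\{1,\dots,M\}$. By Fubini's theorem, the execution is still feasible. Let $\mathcal H_j$ be generated by all coins, by $\sigma_1,\dots,\sigma_j$, and by the signs up to time $32^j$.

Put $b_j=\lfloor M\ln j/(208\kappa)\rfloor$. For a scheduled protocol, let $Q_j$ be the event that the bridge carries at most $b_j$ bits in block $j$. For an event-triggered one, let it be the event that the bridge is silent in block $j$. With $W_m$ and $\hat W_m$ evaluated at time $32^j$, define
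$$E_j=\{\min_mW_m<\bar w-\varepsilon\},\qquad G_{jm}=Q_j\cap\{\hat W_m\le\bar w+\varepsilon/12\},$$
$$F_j=E_j\cup\bigcup_{m\ge1}\big(\{\sigma_j=m\}\cap G_{jm}\big).$$
Feasibility and (6) give $W_m\ge\bar w-7\varepsilon/8-o(1)$ for every $m$. When $\sigma_j=m$, they give $W_m\ge\bar w+3\varepsilon/32-o(1)$. Thus only finitely many $F_j$ occur, and Lévy's conditional Borel–Cantelli lemma yields
$$\sum_j\mathbb P(F_j\mid\mathcal H_{j-1})<\infty\quad\text{a.s.}\tag{8}$$

Write $P_m$ for probability given $\mathcal H_{j-1}$ and $\sigma_j=m$. Call $j$ *quiet* if $P_0(Q_j)\ge1/2$. We claim that there is a constant $a>0$ such that every quiet $j$ satisfies
$$\mathbb P(F_j\mid\mathcal H_{j-1})\ge a/j.\tag{9}$$
If $P_0(E_j)\ge1/4$, the left side is at least $1/8$. Otherwise $P_0(Q_j\setminus E_j)\ge1/4$. On that event, the numbers $\hat W_m-\bar w+\varepsilon$ are nonnegative and have mean at most $25\varepsilon/24$, by (7). At least a fraction $1/26$ of them are then at most $26\varepsilon/24$. So Lemma 4 applies to the events $G_{jm}$ with $p_0\ge1/104$ and $b=b_j+b_*$. It gives $\ln(1/p_1)\le\ln j+O(1)$. The left side of (9) is at least $p_1/2$, which proves the claim.

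By (8), (9) and Kronecker's lemma, the quiet indices have density zero. At every other index, $Q_j$ fails with conditional probability at least $1/4$. By the martingale strong law, it fails for at least $(1/4-o(1))J$ of the first $J$ blocks.

In the event-triggered case, this gives $R(32^J)\ge(1/4-o(1))J$, and $4\ln32<14$. In the scheduled case, discarding the indices $j\le J/\ln J$ gives
$$B(32^J)\ge(1-o(1))\frac{MJ\ln J}{832\,\kappa}.$$
Monotonicity extends both bounds to all large $T$. By Fubini's theorem, they hold almost surely for some fixed $\sigma$. ∎

**Proof of Theorem 3(b).** Take $M=800$, $N_A=N_B=300$, $c_m=599/800$, $v_0=1-10^{-5}$ and $\varepsilon=0.004$. Then $\sum_mc_m=N-1$ and $c_m\ge\bar w+\varepsilon/8$. Use only constant sequences $\sigma$, so that the clock can be removed from the state. Add actions that place an agent in any chosen zone. The trained policy does not use them.

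The added actions give the "no repelling forces" assumption of Agorio et al. (2024). The trained policy mixes in one step, which gives estimation consistency. Relative to occupying the $N$ highest ranked zones, it loses at most
$$\big(10^{-5}\sqrt{600}+0.004\sqrt2\big)\|\lambda\|<0.006\|\lambda\| .$$
Since $\delta_c>0.008$, their condition on the parameters holds for large $T_0$ and a small step size.

Suppose that, for $\sigma\equiv0$, the bridge eventually falls silent with positive probability. Then there are a time $t_*$ and a value $h$ of the signs up to $t_*$ such that, given $h$, it stays silent after $t_*$ with probability $p_*>0$. This $h$ has positive probability in every instance. Condition on it, and apply Lemma 4 on $(t_*,T]$ to
$$G_m=\{\text{the bridge is silent on }(t_*,T],\ \hat W_m\le\bar w+\varepsilon/12\}.$$
By (7), $p_0\ge p_*/M$. Since $b=b_*$, it follows that $p_1$ is bounded away from zero uniformly in $T$. However, for $\sigma\equiv m$, feasibility and (6) give $\liminf_TW_m(T)\ge\bar w+\varepsilon/8$. Hence $P_m(G_m)\to0$ for each $m$, a contradiction. ∎

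In part (a), every action can be selected through some input $\lambda$, so the bound holds for arbitrary decentralized controllers. Part (b) uses the fact that protocols act through the trained policies. A team that knew how to park in every zone could follow a fixed timetable instead.

## 7. Conclusion

When the values of the trained policies converge, almost sure feasibility can be guaranteed exactly when the communication budget is unbounded. With only a finite-horizon margin, it costs $\Theta(M\delta^{-2}\ln T\ln\ln T)$ scheduled bits or $\Theta(\ln T)$ event-triggered transmissions. Like the theorem they improve, these guarantees are asymptotic and do not bound the transient.

## Appendix

**Proof of Lemma 1.** Whenever an exchange is unfinished, the oldest such exchange has a bit ready to cross some link. After an almost surely finite time, that bit crosses within $\sqrt T+2$ steps. There are $b$ bits in all. ∎

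**Proof of Proposition 1.** An *environment* for stage $i$ consists of the sampled bits of earlier stages, together with a rule that gives all rewards of each epoch of stage $i$ as a function of the bits sampled in its earlier epochs. An environment and a plan determine every quantity in (2). The number $Z_i$ of environments satisfies
$$\log_2Z_i\le\sum_{l<i}D_l+2^{D_i}Mt_{2^{i+1}}.$$

Fix an environment, and draw all sample times independently and uniformly. Given the earlier epochs, the rewards of epoch $l$ and the vector $e^l$ are fixed. Hoeffding's lemma bounds the conditional expectation of $\exp(s\xi_{lm})$ by $\exp(s^2/(8q_l))$. For $m=0$, this uses independence across zones and $\|e^l\|\le1$. By the Chernoff bound, each inequality (2) fails with probability at most $2K^{-4}$. There are at most $(M+1)4^i$ of them, so some inequality fails with probability at most $2(M+1)4^{-i}$.

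Draw $H_i$ independent plans, where $H_i$ is the least power of two with $H_i\ge4^i\ln Z_i$. For a fixed environment, the fraction of failing plans exceeds $2(M+1)4^{-i}+2^{-i}$ with probability at most $\exp(-2H_i4^{-i})\le Z_i^{-2}$. By a union bound, some list $\mathcal P_i$ meets this bound for all environments at once. Its index length is $D_i+O(2^i)=(1+o(1))D_i$.

In the actual system, realize transitions, actions and link availability through independent noise variables. Condition on all of them and on the indices of the other stages. Message timing does not depend on message content. Thus the index of stage $i$ affects the actions only through previously sampled bits, and the system is one of the environments above. Stage $i$ therefore violates (2) with probability at most $2(M+1)4^{-i}+2^{-i}$. Borel–Cantelli completes the proof. ∎

**Proof of Lemma 4.** We use the following result of Liu et al. (2017, Theorem 6), as stated by Hadar et al. (2019, Lemma 1). If two signs $(X,Y)$ have a law proportional to $f(x)g(y)(1+\rho xy)$, and $U-X-Y$ is a Markov chain, then
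$$I(U;Y)\le\rho^2I(U;X).\tag{10}$$

Let $\Pi$ be the transcript and $D$ the relative entropy in nats. It suffices to prove, for fixed coins, that
$$\sum_mD(P_0^\Pi\|P_m^\Pi)\le2\kappa b.\tag{11}$$
Indeed, data processing and convexity then bound the binary divergence $d(p_0\|p_1)$ by $2\kappa b/M$, and $d(p_0\|p_1)\ge p_0\ln(1/p_1)-\ln2$.

Generate each pair by making its signs equal with probability $\rho_1$, and otherwise giving it correlation $\rho$ or $0$, as appropriate. Condition on the set of pairs of the first kind and on their values. These have the same law under all hypotheses. By convexity, we may therefore assume $(\rho_0,\rho_1)=(\rho,0)$.

Number the pairs $(X_i,Y_i)$ zone by zone, and put $C_i=(X_{<i},Y_{>i})$. All mutual informations below are computed under $P_0$.

*Step 1: one zone.* Let $(U,V)$ be the two sign vectors of zone $m$. Let $C$ consist of the $X$ signs of earlier zones and the $Y$ signs of later zones. Given $(U,V,C)$, the remaining inputs of the two parties are independent, with laws depending only on $C$. Each transcript corresponds to a product set of inputs. For fixed $C$ and a transcript $\pi$, we thus have $\mathbb P(\pi\mid U,V,C)=f(U)g(V)$ under both $P_0$ and $P_m$.

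Let $\nu$ be the law of $(U,V)$ given $(\pi,C)$ under $P_0$. Then
$$P_m(\pi\mid C)=\mathbb Ef(U)\,\mathbb Eg(V),\qquad \ln P_0(\pi\mid C)=\mathbb E_\nu\ln(fg)-D(\nu\|P_0^{UV}).$$
Jensen's inequality gives $\ln\mathbb Ef(U)\ge\mathbb E_\nu\ln f-D(\nu^U\|P_0^U)$, and likewise for $g$. Hence
$$\ln\frac{P_0(\pi\mid C)}{P_m(\pi\mid C)}\le D(\nu^U\|P_0^U)+D(\nu^V\|P_0^V)-D(\nu\|P_0^{UV}).$$
The variable $C$ has the same law under both hypotheses and is independent of $(U,V)$. Averaging gives
$$D(P_0^\Pi\|P_m^\Pi)\le I(U;\Pi\mid C)+I(V;\Pi\mid C)-I(U,V;\Pi\mid C)=I(U;V)-I(U;V\mid\Pi,C).$$
By the chain rule, $I(U;V\mid\Pi,C)=\sum_{i,j}I(X_i;Y_j\mid\Pi,X_{<i},Y_{>j})$, where $i$ and $j$ range over zone $m$. Keeping the diagonal terms and summing over zones yields
$$\sum_mD(P_0^\Pi\|P_m^\Pi)\le\sum_i\big[I(X_i;Y_i)-I(X_i;Y_i\mid\Pi,C_i)\big].\tag{12}$$

*Step 2: one pair.* Fix $i$, and condition on $C_i$ and on a prefix of the transcript. By the same product structure, the law of $(X_i,Y_i)$ has the form required in (10). If the holder of $X$ sends the next bit $Z$, then $Z-X_i-Y_i$ is a Markov chain. Under this conditioning,
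$$I(X_i;Y_i)-I(X_i;Y_i\mid Z)=I(Z;Y_i),\qquad I(Z;X_i\mid Y_i)=I(Z;X_i)-I(Z;Y_i).$$
By (10), the first quantity is at most $\kappa$ times the second. The other sender is symmetric. Averaging and summing over the bits bounds the $i$th term of (12) by
$$\kappa\big[I(\Pi;X_i\mid Y_i,C_i)+I(\Pi;Y_i\mid X_i,C_i)\big].$$

*Step 3: summation.* Given $(Y_i,C_i)$, the sign $X_i$ is independent of $Y_{<i}$. Therefore $I(\Pi;X_i\mid Y_i,C_i)\le I(\Pi;X_i\mid X_{<i},Y)$. These bounds sum to $I(\Pi;X\mid Y)\le H(\Pi)\le b$. Symmetrically, the other terms sum to at most $b$. This proves (11). ∎
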